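# A CLASSIFICATION OF KÖNIG-TYPE MINIMAX THEOREMS FOR SYMMETRIC MEANS ON COMPACT SPACES

Claude

*Autonomous unpublished manuscript*

In König's version [1] of Ky Fan's minimax theorem [2], any two strategies of the minimizing player admit a third whose payoff is at most the arithmetic mean of theirs. In Sion's theorem [3] the bound is only the maximum, but it holds along a whole segment. Stachó [4] asked for König-type generalizations of Sion's theorem. We study the following precise form of his question: how far can König's mean be moved towards the maximum if no segments are available? That is, for which means $M,N$ do the conditions

$$\forall y_1,y_2\ \exists y:\ f(\cdot,y)\le M\big(f(\cdot,y_1),f(\cdot,y_2)\big),\qquad \forall x_1,x_2\ \exists x:\ f(x,\cdot)\ge N\big(f(x_1,\cdot),f(x_2,\cdot)\big) \tag{K}$$

imply the minimax equality?

The closest earlier results are Irle's theorem [5] on strict means and the upward-downward theorem of Simons [6]. Kindler [7] observed that such hypotheses force a kind of connectedness on the level sets. This led to the unifying theorems of König [8], Simons [9] and Oettli–Schläger [10]; for later variants see [11], [12]. As far as we know, the sufficient conditions on means in this literature require $M(a,b)<b$ and $N(a,b)>a$ for $a<b$. Without this strictness the connectedness is lost.

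Our purpose is to give a necessary and sufficient condition. We consider continuous, symmetric, monotone means of two variables, under Sion's topological hypotheses: both spaces are compact, and $f$ is upper semicontinuous in $x$ and lower semicontinuous in $y$. In this setting *the minimax theorem for $(M,N)$ is true if and only if it is true when one of the players has only two strategies* (Theorem 3.1). If there is no interval on which $M=\max$ or $N=\min$, then it suffices to test $2\times2$ matrices, and the answer is explicit. The theorem is then true if and only if no pair $a<b$ with $M(a,b)=b$ has the same lower end, or the same upper end, as a pair $a'<b'$ with $N(a',b')=a'$ (Theorem 3.6).

In Section 4 we drop the topology of $Y$, as König does. For payoffs in a compact interval and with $N$ arithmetic, the admissible means $M$ are exactly those which agree with the maximum on no interval. Our results do not contain Sion's theorem itself. Remark 4.3(ii) shows that his hypothesis on one variable cannot be combined with a mean $M$ that attains the maximum at any pair $a<b$.

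## 1. Games with two strategies

Throughout, $I$ is a non-degenerate real interval. We write $\vee$ and $\wedge$ for maximum and minimum. Compact spaces need not be Hausdorff.

**1.1. DEFINITION.** A *mean* is a continuous symmetric function $M:I\times I\to I$ which is non-decreasing in each variable and satisfies $M(a,a)=a$. Thus $a\wedge b\le M(a,b)\le a\vee b$. We fix two means $M,N$.

A *game* is a function $f:X\times Y\to I$, where $X,Y$ are non-empty compact spaces, every $f(\cdot,y)$ is upper semicontinuous and every $f(x,\cdot)$ is lower semicontinuous. All extrema in

$$\sup\inf f:=\sup_{x\in X}\inf_{y\in Y}f(x,y),\qquad \inf\sup f:=\inf_{y\in Y}\sup_{x\in X}f(x,y)$$

are then attained. The game *has a value* if these two numbers agree.

A function $f$ is *of type* $(M,N)$ if it satisfies (K). In that case we choose points $y$ and $x$ as in (K) and denote them by $y_1*y_2$ and $x_1*x_2$. We call $(M,N)$ a *minimax pair* if every game of type $(M,N)$ has a value.

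**1.2. DEFINITION.** Put

$$S:=\{(a,b)\in I^2:\ a<b,\ M(a,b)=b\},\qquad T:=\{(a,b)\in I^2:\ a<b,\ N(a,b)=a\}.$$

Let $S_-,T_-$ be the projections of these sets to the first coordinate, and $S_+,T_+$ their projections to the second. We call $M$ *max-flat* if $M=\max$ on $J\times J$ for some non-degenerate interval $J$. We call $N$ *min-flat* if $N=\min$ on such a square.

By monotonicity,

$$(a,b)\in S\ \Rightarrow\ [a,b)\times\{b\}\subset S,\qquad (a,b)\in T\ \Rightarrow\ \{a\}\times(a,b]\subset T. \tag{1.3}$$

The condition on the ends mentioned in the introduction reads

$$S_-\cap T_-=\emptyset,\qquad S_+\cap T_+=\emptyset. \tag{1.4}$$

Every statement below has a *dual*, obtained by passing to the function $(y,x)\mapsto -f(x,y)$ and reflecting the means. This interchanges $X$ with $Y$, $M$ with $N$, $S_-$ with $T_+$, and $S_+$ with $T_-$. It preserves (1.4).

**1.5. LEMMA.** *Every $2\times2$ matrix of type $(M,N)$ has a value if and only if (1.4) holds.*

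PROOF. Rows correspond to $X$ and columns to $Y$. If (1.4) fails, then there is $(a,b)\in S$ together with either a pair $(a,b')\in T$ or a pair $(a',b)\in T$. Consider, respectively,

$$\begin{pmatrix}b&a\\a&b'\end{pmatrix},\qquad \begin{pmatrix}b&a\\a'&b\end{pmatrix}.$$

In both cases the first column serves as $y_1*y_2$. As $x_1*x_2$ we take the first row in the first case and the second row in the second. Neither matrix has a value.

Conversely, in a $2\times 2$ matrix without a value, both entries of one diagonal are smaller than both entries of the other. Suppose it is of type $(M,N)$. Since $y_1*y_2$ is one of the two columns, the entries of some row form a pair in $S$. Likewise the entries of some column form a pair in $T$. The common entry of this row and this column is the lower end of both pairs or the upper end of both. ∎

**1.6. LEMMA.** *Let $*$ be a binary operation on a set $X$, and let $\varphi,\psi:X\to I$ satisfy*

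$$\varphi(x_1*x_2)\ge N\big(\varphi(x_1),\varphi(x_2)\big),\qquad \psi(x_1*x_2)\ge N\big(\psi(x_1),\psi(x_2)\big)\qquad(x_1,x_2\in X).$$

*Assume that $p,q\in X$ and $b\in I$ have the following properties:*

(i) *$\varphi(q)\ge b$, and $(d,b)\notin T$ for all $d\ge\varphi(p)$;*

(ii) *$\psi(p)>\psi(q)$ and $\psi(q)\notin T_-$.*

*Then for every $t<b$ there is $x\in X$ with $\varphi(x)>t$ and $\psi(x)>\psi(q)$.*

PROOF. We may suppose $\varphi(p)<b$, since otherwise $x=p$ will do. Put $x_0:=p$ and $x_{k+1}:=x_k*q$. By (ii) and induction, $\psi(x_k)>\psi(q)$ for all $k$. Also $\varphi(x_k)\ge d_k$, where $d_0:=\varphi(p)$ and $d_{k+1}:=N(d_k,b)$. The sequence $(d_k)$ is non-decreasing, and its limit $d\le b$ satisfies $N(d,b)=d$. By (i), $d=b$. ∎

**1.7. PROPOSITION.** *Assume (1.4). If a game of type $(M,N)$ with $|Y|=2$ has no value, then $M$ is max-flat. Dually, if such a game with $|X|=2$ has no value, then $N$ is min-flat.*

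PROOF. Let $Y=\{1,2\}$, $\varphi:=f(\cdot,1)$ and $\psi:=f(\cdot,2)$. After relabelling we have $\varphi\le M(\varphi,\psi)$. Hence $(\psi(x),\varphi(x))\in S$ whenever $\psi(x)<\varphi(x)$. Since there is no value, $c:=\max(\varphi\wedge\psi)$ is smaller than both $\max\varphi$ and $\max\psi$. Fix $p$ with $\psi(p)>c$.

Given $t\in(c,\max\varphi]$, let $q$ maximize $\psi$ on the compact set $\{\varphi\ge t\}$. Then $\psi(q)\le c<\varphi(q)$, so $(\psi(q),\varphi(q))\in S$. By (1.4), $\psi(q)\notin T_-$ and $\varphi(q)\notin T_+$. If $\varphi(q)>t$, then 1.6 with $b=\varphi(q)$ contradicts the choice of $q$. Thus $\varphi(q)=t$, and (1.3) gives $[c,t)\times\{t\}\subset S$. As $t$ was arbitrary, $M=\max$ on $[c,\max\varphi]^2$. ∎

## 2. Splitting of level sets

In this section $f:X\times Y\to I$ is a game of type $(M,N)$. The reduction to two level sets follows Joó's method [13], and the use of an auxiliary level in 2.3 follows Komiya [14]. Connectedness is replaced by Lemma 2.2, which turns a disconnection into a game with two strategies.

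**2.1. DEFINITION.** A subset of $X$ or of $Y$ is *stable* if it is non-empty, topologically closed, and closed under $*$. The points $x_1,\dots,x_n$ *cover* a set $D\subset Y$ *at level* $\gamma$ if $\max_i f(x_i,y)\ge\gamma$ for all $y\in D$. The pair $(M,N)$ *passes the two-strategy test* if every game of type $(M,N)$ with $|X|=2$ or $|Y|=2$ has a value.

Every non-empty intersection of sets $\{y:f(x,y)\le t\}$ is stable, and so is every non-empty intersection of sets $\{x:f(x,y)\ge t\}$. The restriction of $f$ to a product of stable sets is again a game of type $(M,N)$.

**2.2. LEMMA.** *Let $Y$ be the union of two disjoint non-empty closed sets $Y_1,Y_2$. Then there are non-empty closed sets $W_i\subset Y_i$ such that*

$$g(x,i):=\min_{y\in W_i}f(x,y)$$

*is a game of type $(M,N)$ on $X\times\{1,2\}$, and*

$$g(x,1)\vee g(x,2)=f(x,y_1)\vee f(x,y_2)\qquad(x\in X,\ y_1\in W_1,\ y_2\in W_2).$$

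PROOF. By compactness and Zorn's lemma, there is a minimal set $W$ among the stable sets meeting both $Y_1$ and $Y_2$. Put $W_i:=W\cap Y_i$. For $y_i\in W_i$ the set

$$\{y\in W:\ f(\cdot,y)\le f(\cdot,y_1)\vee f(\cdot,y_2)\}$$

is stable and contains $y_1,y_2$, so it equals $W$. Therefore $f(x,y_1)\vee f(x,y_2)=\sup_W f(x,\cdot)$, independently of the choice of $y_1,y_2$. Choosing minimizers of $f(x,\cdot)$ on $W_1$ and $W_2$ gives the asserted identity.

The functions $g(\cdot,i)$ are upper semicontinuous. The monotonicity of $N$ gives $g(x_1*x_2,i)\ge N(g(x_1,i),g(x_2,i))$. It remains to prove that $g(\cdot,i)\le M(g(\cdot,1),g(\cdot,2))$ for at least one $i$.

Otherwise there are $x_1,x_2\in X$ with

$$g(x_i,i)>M\big(g(x_i,1),g(x_i,2)\big)\qquad(i=1,2).$$

Then $g(x_i,i)=g(x_i,1)\vee g(x_i,2)=\sup_W f(x_i,\cdot)$, so $f(x_i,\cdot)$ is constant on $W_i$. Let $y_1$ minimize $f(x_2,\cdot)$ on $W_1$, and let $y_2$ minimize $f(x_1,\cdot)$ on $W_2$. Then $f(x_i,y_j)=g(x_i,j)$ for all $i,j$. Hence $f(x_i,y_1*y_2)<g(x_i,i)$ for $i=1,2$. So $y_1*y_2$ lies in neither $W_1$ nor $W_2$, contrary to the stability of $W$. ∎

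**2.3. LEMMA.** *Let $(M,N)$ pass the two-strategy test, and let $x_1,x_2$ cover $Y$ at level $\gamma$. Assume that neither of the functions $f(x_1,\cdot)$, $f(x_2,\cdot)$ takes two values $a<\gamma\le b$ with $(a,b)\in S$. Then a single point covers $Y$ at level $\gamma$.*

PROOF. Otherwise we can choose $\delta$ with $\sup\inf f<\delta<\gamma$. Replace $X$ by the stable set $\{x:f(x,\cdot)\ge f(x_1,\cdot)\wedge f(x_2,\cdot)\}$. The sets

$$L(x):=\{y:\ f(x,y)\le\delta\}$$

are stable. The sets $L_i:=L(x_i)$ are disjoint, and $L(x)\subset L_1\cup L_2$ for every $x$.

Suppose that some $L(x)$ meets both $L_1$ and $L_2$. Lemma 2.2, applied to $X\times L(x)$, gives a game $g$ of type $(M,N)$ with

$$g(x_1,1)<\gamma\le g(x_1,2),\qquad g(x_2,2)<\gamma\le g(x_2,1).$$

Since $g(\cdot,i)\le M(g(\cdot,1),g(\cdot,2))$ for some $i$, one of these two pairs belongs to $S$. But $g(x_j,1)$ and $g(x_j,2)$ are values of $f(x_j,\cdot)$, so this contradicts the assumption.

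Thus $X$ is the disjoint union of the sets $X_i:=\{x:L(x)\subset L_i\}$, and $x_i\in X_i$. Every $f(x,\cdot)$ takes a value strictly below $\delta$. Hence

$$X_1=\{x:\ f(x,y)\ge\delta\ \text{ for all }y\in L_2\},$$

and so $X_1$ is closed. Similarly $X_2$ is closed. The dual of 2.2 gives non-empty closed sets $V_i\subset X_i$ such that $h(i,y):=\max_{V_i}f(\cdot,y)$ is a game of type $(M,N)$. Fixing $v_i\in V_i$, we also have

$$h(1,\cdot)\wedge h(2,\cdot)=f(v_1,\cdot)\wedge f(v_2,\cdot).$$

Choose $y$ with $f(v_1,y)<\delta$. Then $y\in L_1$, so $h(2,y)\ge f(v_2,y)>\delta$, and the last identity gives $h(1,y)<\delta$. In the same way $h(2,\cdot)$ takes a value below $\delta$. Thus $\sup\inf h<\delta$. By the two-strategy test there is $y$ with $h(1,y)\vee h(2,y)<\delta$. This point lies in $L(v_1)\cap L(v_2)\subset L_1\cap L_2=\emptyset$, a contradiction. ∎

**2.4. LEMMA.** *If $\sup\inf f<\gamma<\inf\sup f$, then some stable set $D\subset Y$ is covered at level $\gamma$ by two points of $X$ but not by one.*

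PROOF. The open sets $\{y:f(x,y)>\gamma\}$ cover $Y$, so finitely many points $x_1,\dots,x_n$ cover $Y$ at level $\gamma$. Take $n$ minimal. Then $n\ge2$, and if $n=2$ we take $D=Y$.

Let $n\ge3$ and suppose the assertion false. For $\delta<\gamma$ the set

$$D_\delta:=\{y:\ f(x_i,y)\le\delta\ \ (i=3,\dots,n)\}$$

is empty or stable, and $x_1,x_2$ cover it at level $\gamma$. Hence the closed set $\{x:f(x,\cdot)\ge\gamma\text{ on }D_\delta\}$ is non-empty. These sets decrease as $\delta$ increases, so they have a common point $x$. Then $x,x_3,\dots,x_n$ cover $Y$ at level $\gamma$, contrary to the minimality of $n$. ∎

**2.5. COROLLARY.** *Let $(M,N)$ pass the two-strategy test, and let $\sup\inf f<\gamma<\inf\sup f$. Then $f$ takes values $a<\gamma\le b$ with $(a,b)\in S$, and also values $a'\le\gamma<b'$ with $(a',b')\in T$.*

PROOF. Apply 2.3 to $X\times D$, with $D$ as in 2.4. The second assertion is the dual of the first. ∎

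## 3. The classification

Corollary 2.5 settles the cases in which $S$ or $T$ is empty. In general the level sets may split on both sides. The following proof deals with this by means of a minimal covering pair and a second, higher level.

**3.1. THEOREM.** *Two means $M,N$ in the sense of 1.1 form a minimax pair if and only if they pass the two-strategy test.*

PROOF. Only sufficiency needs proof. By 1.5, the test implies (1.4). Suppose that a game $f$ of type $(M,N)$ has no value, and let $G$ be the open interval $(\sup\inf f,\inf\sup f)$.

*Step 1. Choice of a level.* By the first part of 2.5 and (1.3), $G\cap S_-$ contains a non-empty open interval. Apply the second part of 2.5 at a point of that interval and use (1.3) again. This gives a non-empty open interval $J\subset G\cap S_-\cap T_+$. By (1.4),

$$J\cap S_+=J\cap T_-=\emptyset. \tag{3.2}$$

Fix $\gamma\in J$. All coverings in this proof are at level $\gamma$.

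*Step 2. A minimal game.* By 2.4 we may replace $Y$ by a stable subset which is covered by two points but not by one. The set of pairs $(u,v)$ covering $Y$ is closed in $X\times X$. By compactness and Zorn's lemma, there is a minimal set among the stable subsets of $X$ that contain a covering pair. We replace $X$ by it.

For a covering pair $(u,v)$, the set $\{x:f(x,\cdot)\ge f(u,\cdot)\wedge f(v,\cdot)\}$ is stable and contains $u,v$. Minimality therefore gives

$$f(x,\cdot)\ge f(u,\cdot)\wedge f(v,\cdot)\quad\text{for every }x\in X\text{ and every covering pair }(u,v). \tag{3.3}$$

In particular $f\ge c$ for some $c\in I$. Put $Z(x):=\{y:f(x,y)<\gamma\}$. All these sets are non-empty, and $(u,v)$ is a covering pair if and only if $Z(u)\cap Z(v)=\emptyset$.

*Step 3. A second level.* The set $\{b:(\gamma,b)\in S\}$ is non-empty, because $\gamma\in S_-$. It misses $J$ by (3.2). By the continuity of $M$ it therefore has a least element $b_0>\gamma$. Since $\gamma\notin S_+$, (1.3) shows that

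$$(a,b)\in S,\quad a<\gamma\le b\quad\Longrightarrow\quad b\ge b_0. \tag{3.4}$$

We claim that there is $r\in(\gamma,b_0)$ such that

$$(a,b)\in T,\quad c\le a<b_0\quad\Longrightarrow\quad b\le r. \tag{3.5}$$

Otherwise, for a sequence $r_k\uparrow b_0$ in $(\gamma,b_0)$, there are $(a_k,b_k)\in T$ with $c\le a_k<b_0$ and $b_k>r_k$ $(k\ge1)$. Since $[\gamma,b_0)\subset S_-$, condition (1.4) forces $a_k<\gamma$. By (1.3), $N(a_k,r_k)=a_k$. A cluster point $a\in[c,\gamma]$ of $(a_k)$ then satisfies $N(a,b_0)=a$. So $b_0\in S_+\cap T_+$, contrary to (1.4). This proves the claim. Fix $s\in(r,b_0)$.

*Step 4. There are $p,q\in X$ with $f(q,\cdot)\ge s$ on $Z(p)$.* Take a covering pair $(u,v)$ and put

$$D:=\{y:\ f(u,y)\vee f(v,y)\le s\}.$$

Some point $p$ covers $D$. This is trivial if $D$ is empty. Otherwise it follows from 2.3 applied to $X\times D$, by (3.4) and $s<b_0$.

Let $\delta<\gamma$ be such that $D_\delta:=\{y:f(p,y)\le\delta\}$ is non-empty, and let $f_\delta$ be the restriction of $f$ to $X\times D_\delta$. Since $D_\delta\cap D=\emptyset$, we have $\inf\sup f_\delta\ge s$. Suppose that $\sup\inf f_\delta<s$. Apply 2.5 to $f_\delta$ at a level $t\in(r,s)$ above $\sup\inf f_\delta$. It gives $(a',b')\in T$ with $c\le a'\le t<b'$, which contradicts (3.5).

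Thus the closed sets $\{x:f(x,\cdot)\ge s\text{ on }D_\delta\}$ are non-empty. They decrease as $\delta\uparrow\gamma$, and any common point $q$ has the required property. In particular $(p,q)$ is a covering pair.

*Step 5. Let $u,v\in X$ and $b\in I$, $b>\gamma$. Assume that $f(v,\cdot)\ge b$ on $Z(u)$, and that $(d,b)\notin T$ for all $d\ge c$. Then $f(v,y)\in T_-$ for every $y\in Z(v)$.*

Indeed, suppose that $y\in Z(v)$ and $f(v,y)\notin T_-$. Define

$$\varphi(x):=\inf_{Z(u)}f(x,\cdot),\qquad \psi(x):=f(x,y).$$

Both functions take values in $I\cap[c,\infty)$ and satisfy the two inequalities of 1.6. We have $\varphi(v)\ge b$. Also $y\notin Z(u)$, so $\psi(u)\ge\gamma>\psi(v)$. By 1.6 there is $x$ with $\varphi(x)>\gamma$ and $\psi(x)>\psi(v)$. The first inequality makes $(u,x)$ a covering pair. Hence (3.3) gives

$$f(v,y)\ge f(u,y)\wedge f(x,y)>f(v,y),$$

which is impossible.

*Step 6. Conclusion.* By (3.5), Step 5 applies to $(u,v,b)=(p,q,s)$. So all values of $f(q,\cdot)$ below $\gamma$ lie in $T_-$, and hence outside $J$. Consequently $Z(q)=\{y:f(q,y)\le\gamma'\}$ for any $\gamma'\in J$ with $\gamma'<\gamma$, and $Z(q)$ is closed.

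Let $y_1$ minimize $f(p,\cdot)$ on $Z(q)$, and put

$$a:=f(q,y_1)<\gamma,\qquad b:=f(p,y_1)\ge\gamma.$$

As $a\in T_-$, we have $a\notin S_-$. We claim that $b\in S_+$. Otherwise use the dual of 1.6: take $z_0\in Z(p)$ and put $z_{k+1}:=z_k*y_1$. Then $f(p,z_k)<b$ for all $k$ because $b\notin S_+$, and $\limsup_k f(q,z_k)\le a$ because $a\notin S_-$. For large $k$ we get $z_k\in Z(q)$, which contradicts the choice of $y_1$.

Thus $b\in S_+$. It follows that $b>\gamma$ by (3.2), and $b\notin T_+$ by (1.4). Step 5 now applies with $u=q$, $v=p$ and this $b$. So all values of $f(p,\cdot)$ below $\gamma$ lie in $T_-$ as well.

By (1.4), no value of $f(p,\cdot)$ or $f(q,\cdot)$ below $\gamma$ belongs to $S_-$. Lemma 2.3, applied to the covering pair $(p,q)$, yields a single point covering $Y$. This contradicts Step 2. ∎

**3.6. THEOREM.** *Let $M,N$ be means such that $M$ is not max-flat and $N$ is not min-flat. Then the following statements are equivalent:*

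(i) *$(M,N)$ is a minimax pair;*

(ii) *every $2\times2$ matrix of type $(M,N)$ has a value;*

(iii) *$S_-\cap T_-=\emptyset$ and $S_+\cap T_+=\emptyset$.*

PROOF. Clearly (i) implies (ii), and (ii) is equivalent to (iii) by 1.5. If (iii) holds, then $(M,N)$ passes the two-strategy test by 1.7, and (i) follows from 3.1. ∎

This should be distinguished from Shapley's theorem [15], that a matrix has a saddle point if all its $2\times2$ submatrices do. Submatrices of a game of type $(M,N)$ are in general not of that type and need not have a value. Statement (ii) is a test on the pair of means.

**3.7. EXAMPLES.** (i) Let $I=\mathbf R$, let $F\subset\mathbf R$ be non-empty, closed and nowhere dense, and put

$$M(a,b):=\max\Big\{\frac{a+b}{2},\ (a\vee b)-\frac12\operatorname{dist}(a\vee b,F)\Big\}.$$

Then $S=\{(a,b):a<b,\ b\in F\}$, and $M$ is not max-flat. So $M$ forms a minimax pair with the arithmetic mean. The complement of $F$ may have arbitrarily small measure. Thus at most levels the hypothesis on $Y$ need give no improvement on the maximum.

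(ii) Let $I=[0,\infty)$ and $N(a,b):=\sqrt{ab}$, so that $T=\{0\}\times(0,\infty)$. Then $(M,N)$ is a minimax pair whenever $S=\emptyset$. This covers games that are log-concavelike in $x$ and convexlike in $y$, with zero payoffs allowed.

(iii) Both means may be non-strict. Let $I=[0,1]$, $0<\varepsilon,\eta\le1/2$, and

$$M(a,b):=\min\Big\{1-\sqrt{(1-a)(1-b)},\ \frac{a+b}2+\varepsilon\Big\},\qquad N(a,b):=\max\Big\{\sqrt{ab},\ \frac{a+b}2-\eta\Big\}.$$

Here $S=[1-2\varepsilon,1)\times\{1\}$ and $T=\{0\}\times(0,2\eta]$. Hence $(M,N)$ is a minimax pair if and only if $\varepsilon<1/2$ and $\eta<1/2$.

(iv) For flat means the $2\times2$ test is insufficient, and both answers occur. Let $I=\mathbf R$, $M=\max$ and $N=\lambda\max+(1-\lambda)\min$ with $0<\lambda<1$. Since $T=\emptyset$, (1.4) holds. We show that $(M,N)$ is a minimax pair exactly for $\lambda>1/2$.

For $\lambda\le1/2$, the game $f(x,1)=x$, $f(x,2)=1-x$ on $[0,1]\times\{1,2\}$ is a counterexample. Let $\lambda>1/2$. By 3.1 and 1.7 we need only consider $Y=\{1,2\}$. For $t\le\max f(\cdot,1)$ put $V(t):=\max\{f(x,2):f(x,1)\ge t\}$. This function is non-increasing, left continuous and midpoint concave, hence concave. If there is no value, then $V$ is not constant, so $V'(t)<0$ at some interior point $t$. Applying $*$ to maximizers for $V(t-h)$ and $V(t+h)$, we obtain

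$$V\big(t+(2\lambda-1)h\big)\ge\lambda V(t-h)+(1-\lambda)V(t+h)=V(t)+(2\lambda-1)h|V'(t)|+o(h).$$

For small $h>0$ this contradicts the monotonicity of $V$.

## 4. The case of one compact space

We now let $Y$ be an arbitrary non-empty set. Minimal stable subsets of $Y$ are no longer available. Instead, we restrict $X$ gradually until the upper value reaches a level at which $M$ improves on the maximum.

**4.1. THEOREM.** *Let $M,N$ be means on a compact interval $I$, with $M$ not max-flat and $T=\emptyset$. Let $X$ be a non-empty compact space and $Y$ a non-empty set. If $f:X\times Y\to I$ is of type $(M,N)$ and upper semicontinuous in $x$, then $\inf\sup f=\sup\inf f$.*

PROOF. It suffices to show, for all such $f$, that

$$\max_{x\in X}\ f(x,y_1)\wedge f(x,y_2)\ge v\qquad\text{whenever } y_1,y_2\in Y\text{ and }v\le\inf\sup f.$$

Indeed, this says that the restriction of $f$ to $\{x:f(x,y_1)\ge v\}\times Y$ still has $\inf\sup\ge v$. The restriction satisfies the same hypotheses. By induction, the closed sets $\{x:f(x,y)\ge v\}$ have the finite intersection property, and compactness finishes the proof.

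Suppose therefore that $f(\cdot,y_1)\wedge f(\cdot,y_2)<\delta<v\le\inf\sup f$ for some $\delta$. Replace $Y$ by $\{y:f(\cdot,y)\le f(\cdot,y_1)\vee f(\cdot,y_2)\}$, which is closed under $*$. The sets $H(y):=\{x:f(x,y)\ge\delta\}$ are stable. They lie in the union of the disjoint sets $H_i:=H(y_i)$.

No $H(y)$ meets both $H_1$ and $H_2$. Otherwise let $x_1$ maximize $f(\cdot,y_2)$ on $H(y)\cap H_1$, and let $x_2$ maximize $f(\cdot,y_1)$ on $H(y)\cap H_2$. As $T=\emptyset$, the point $x_1*x_2\in H(y)$ exceeds both maxima, so it lies in neither part. Thus $Y$ is the union of the sets $W_i:=\{y:H(y)\subset H_i\}$, and $y_i\in W_i$.

Put $c:=\min I$ and

$$\mu(\rho):=\inf_{y\in W_1}\max\{f(x,y):\ f(x,y_2)\ge\rho\}\qquad(c\le\rho\le\delta).$$

The function $\mu$ is non-increasing, with $\mu(c)\ge v$ and $\mu(\delta)<\delta$. We show that it is continuous.

If $\mu(\rho)<t$, then for some $y\in W_1$ the compact set $\{f(\cdot,y)\ge t\}$ misses $\{f(\cdot,y_2)\ge\rho\}$. It then also misses $\{f(\cdot,y_2)\ge\rho'\}$ for all $\rho'<\rho$ close to $\rho$. This gives left continuity.

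For right continuity, let $\rho<\delta$ and $t<b:=\mu(\rho)$. Define

$$d_0:=c,\quad d_{k+1}:=N(d_k,b),\qquad e_0:=\delta,\quad e_{k+1}:=N(e_k,\rho).$$

Since $T=\emptyset$, we have $d_k\to b$ and $\rho<e_k\le\delta$. Given $y\in W_1$, choose $q$ with $f(q,y)\ge b$ and $f(q,y_2)\ge\rho$. Start from any $p_0\in H_2$ and put $p_{k+1}:=p_k*q$. Then $f(p_k,y)\ge d_k$ and $f(p_k,y_2)\ge e_k$. The numbers $d_k,e_k$ do not depend on $y$, so $\mu(e_k)\ge d_k>t$ for large $k$. This proves right continuity.

As $M$ is not max-flat, (1.3) shows that $M(\delta,t)<t$ for some $t\in(\delta,v)$. Choose $\rho_2\in[c,\delta]$ with $\mu(\rho_2)=t$. Choose $\rho_1\in[c,\delta]$ in the same way, with the indices $1$ and $2$ interchanged. Put

$$C:=\{x:\ f(x,y_1)\ge\rho_1,\ f(x,y_2)\ge\rho_2\}.$$

For $y\in W_1$, a maximizer $x$ in the definition of $\mu(\rho_2)$ satisfies $f(x,y)\ge t>\delta$. So it lies in $H_1$, and hence in $C$. The same argument applies to $W_2$. Therefore

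$$\inf_{y\in W_i}\max_{x\in C}f(x,y)=t\qquad(i=1,2).$$

Finally take $t'\in(t,v)$ with $M(\delta,t')<t$, and $z_i\in W_i$ with $f(\cdot,z_i)<t'$ on $C$. At each point $x$, one of the numbers $f(x,z_1)$, $f(x,z_2)$ is below $\delta$. Hence $f(\cdot,z_1*z_2)\le M(\delta,t')<t$ on $C$. This is impossible, since $z_1*z_2\in W_1\cup W_2$. ∎

**4.2. COROLLARY.** *Let $M$ be a mean on a compact interval $I$ and let $N$ be the arithmetic mean. The minimax equality holds for all functions $f:X\times Y\to I$ of type $(M,N)$, with $X$ compact and $f$ upper semicontinuous in $x$, if and only if $M$ is not max-flat.*

PROOF. Sufficiency is 4.1. If $M=\max$ on $[a,b]^2$ with $a<b$, then $f(x,1)=x$, $f(x,2)=a+b-x$ on $[a,b]\times\{1,2\}$ is a counterexample. ∎

**4.3. REMARKS.** (i) Compactness of $Y$ cannot be omitted from 3.1 and 3.6, nor compactness of $I$ from 4.1. Let $I=(-\infty,1]$, let $N$ be arithmetic, and let $1-M(a,b)$ be the harmonic mean of $1-a$ and $1-b$. Then $S_+=\{1\}$ and $T=\emptyset$, so $(M,N)$ is a minimax pair. On $[0,1]\times\{0,1,2,\dots\}$ define

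$$f(x,0):=x,\qquad f(x,n):=1-nx\quad(n\ge1).$$

This function is affine in $x$. The harmonic mean is at most twice the minimum, so (K) holds with $m*n:=2(m\vee n)$. Nevertheless $\sup\inf f=0$ and $\inf\sup f=1$.

(ii) As soon as $S\ne\emptyset$, the condition on $X$ in (K) cannot be replaced by Sion's hypothesis. Given $(a,b)\in S$, define $f$ on $[0,1]\times\{1,2\}$ by $f(0,1)=f(1,2)=b$ and $f=a$ elsewhere. It is upper semicontinuous and quasiconcave in $x$, and $f(\cdot,1)\le M(f(\cdot,1),f(\cdot,2))$. Yet it has no value. In particular, connectedness of the level sets in $X$ would not suffice in 4.1.

(iii) We have not determined whether 3.1 extends to non-symmetric means. Nor do we know whether compactness of $Y$ is needed in 3.1 when $I$ is compact.
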